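# Discrete-Time Mean-Field Limits of ReLU Classifiers: Optimal Rate and Fluctuations at All but Finitely Many Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A one hidden layer network trained for a fixed number of gradient steps in the mean-field (MF) scaling is expected to have a deterministic infinite-width limit. Existing proofs rely on a smooth activation or a smooth data distribution, which leaves out a (leaky) ReLU net on a finite training set. We prove that, for the cross-entropy and squared losses, this net converges for every training set and all but finitely many learning rates, with no upper bound on the rate. At width $d$ the error has the optimal order $d^{-1/2}$, and the rescaled error converges in law. For every learning rate and almost every training set, the limit law is Gaussian. On a two-point training set, however, it is non-Gaussian at all small learning rates, and the bias has order $d^{-1/2}$. Finally, an arbitrarily small randomization of the learning rates yields an MF limit for every Lipschitz activation and every data distribution with a finite mean.

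## 1. Introduction

An infinite-width limit is useful only if finite networks approach it. Golikov (2020) introduced the discrete-time MF limit, in which the rescaled learning rate and the number of steps stay fixed while the width grows. The main theorem of that paper asserts that the weight measure and the output converge in probability. It gives no rate.

That theorem is stated for a Lipschitz activation $\phi$, but the continuity lemma behind it also treats $\phi'$ as Lipschitz. The proof therefore does not reach the model studied in that paper: a leaky ReLU net with Gaussian initialization and a finite training set. In this model, a small change in the network output can move a neuron across a kink and change its next update by an amount of order one.

We consider three questions:

1. At which learning rates does a ReLU net have a discrete-time MF limit?
2. How large is the finite-width error, and is it asymptotically Gaussian?
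3. Can a limit be obtained with no continuity of $\phi'$ and no structure in the data?

Section 2 discusses earlier results. Section 3 treats the first two questions and contains our main result, Theorem 1. Section 4 treats the third. Proofs are in the supplementary material (SM).

## 2. Related work

**Mean-field limit.** Continuous-time limits are studied by Chizat & Bach (2018) and Mei et al. (2019), among others, and the latter give dimension-free error bounds. Sirignano & Spiliopoulos (2020), Chen et al. (2020) and Descours & Lacour (2026) obtain Gaussian fluctuations under smoothness assumptions. Wojtowytsch (2020) treats ReLU, but needs a smooth data distribution to average out the kink. The perturbative analysis of Bordelon & Pehlevan (2023) predicts Gaussian fluctuations and a bias of order $1/d$.

**Discrete-time limits.** Yang & Hu (2021) construct the discrete-time limit at any depth when $\phi'$ is pseudo-Lipschitz. Under the same assumption, Yang & Littwin (2023) obtain the rate $d^{-1/2+\epsilon}$. The master theorem of Yang (2020) allows discontinuous nonlinearities, but it requires continuity in any scalars that are fed back into them, such as loss derivatives. Wen et al. (2026) prove a central limit theorem for smooth programs, which covers training with polynomial activations. Bergna et al. (2026) handle exact ReLU by assuming a smoothing condition. For one hidden layer, we obtain the exact rate and the limit law without smoothness or such a condition.

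**Generic step sizes.** At a fixed width, gradient descent avoids kinks for almost every step size and initialization (Bertoin et al., 2021; Crăciun & Ghoshdastidar, 2025). We borrow from this literature the observation that a step of size zero is the identity. Those results give no control that is uniform in the width.

**Tools.** Our continuation lemma builds on the classical reduction of a cone integral to integrals over its facets, due to Schläfli and to Plackett (1954); see also Aomoto (1977). The limit law uses the directional delta method (Shapiro, 1991). The maximal function argument for Section 4 was suggested by the work of Crippa & De Lellis (2008) on rough flows.

## 3. Training a ReLU net with a constant learning rate

The network has neurons $\theta_r=(a_r,w_r)\in\mathbb R^{1+d_0}$. Its output and weight measure after $k$ steps are

$$
f_d^{(k)}(x)=\frac{\sigma}{d}\sum_{r=1}^d a_r^{(k)}\phi(w_r^{(k)}\cdot x),
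\qquad
\mu_d^{(k)}=\frac1d\sum_{r=1}^d\delta_{\theta_r^{(k)}} .
$$

We run $K$ steps of gradient descent on $\frac1n\sum_{i=1}^n\ell(y_i,f(x_i))$ with learning rate $\eta d$, where $\sigma,\eta>0$ are fixed. Primes on $\ell$ refer to its second argument. Throughout this section we assume the following.

- The activation is $\phi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$, and $\phi'(0)=\alpha$.
- The initial neurons $\theta_1^{(0)},\theta_2^{(0)},\dots$ are independent standard Gaussian vectors.
- Each $\ell(y_i,\cdot)$ is real-analytic on $\mathbb R$. Examples are the cross-entropy $\log(1+e^{-yz})$ and the squared loss.
- The inputs $x_i$ are nonzero and otherwise arbitrary.

Below, $\theta$ inside an expectation is a standard Gaussian vector.

### 3.1. The limit model and its resonances

Neurons interact only through the loss derivatives. We call an array $c=(c_{s,i})$, with $0\le s<K$ and $1\le i\le n$, a *drive*. Under a drive $c$, step $s$ acts on a neuron $\theta=(a,w)$ by

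$$
\theta\mapsto A\big(v_{s,\gamma}(c)\big)\theta,\qquad
A(v)=\begin{pmatrix}1&v^T\\ v&I\end{pmatrix},\qquad
v_{s,\gamma}(c)=\sum_i c_{s,i}\gamma_i x_i .
\tag{1}
$$

Here $\gamma=(\phi'(w\cdot x_i))_i\in\{1,\alpha\}^n$ is the neuron's current activation pattern.

Let $\Theta_k(\theta;c)$ be the result of $k$ such steps. It depends only on the rows $s<k$ of $c$. Put

$$
g_x(a,w)=a\phi(w\cdot x),\qquad
\psi_k(\theta;c,x)=g_x(\Theta_k(\theta;c)),\qquad
\Phi_k(c;x)=\mathbb E\,\psi_k(\theta;c,x).
$$

Gradient descent is exactly $\theta_r^{(k)}=\Theta_k(\theta_r^{(0)};\hat c)$, with the random drive

$$
\hat c_{s,i}=-\frac{\sigma\eta}{n}\ell'\big(y_i,f_d^{(s)}(x_i)\big).
$$

The limit model is defined recursively by

$$
f_\infty^{(k)}(x)=\sigma\Phi_k(\bar c;x),\qquad
\bar c_{k,i}=-\frac{\sigma\eta}{n}\ell'\big(y_i,f_\infty^{(k)}(x_i)\big).
\tag{2}
$$

The limit neurons $\bar\theta_r^{(k)}=\Theta_k(\theta_r^{(0)};\bar c)$ are independent. We write $\mu_\infty^{(k)}$ for their common law.

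The map $\Theta_k$ is linear on each of finitely many cones. For a sequence of patterns $\Gamma=(\gamma_0,\dots,\gamma_{k-1})$, define

$$
M_s^\Gamma(c)=A(v_{s-1,\gamma_{s-1}})\cdots A(v_{0,\gamma_0}),
\qquad
\nu_{s,i}^\Gamma(c)=M_s^\Gamma(c)^T(0,x_i),
$$

with $M_0^\Gamma=I$. Both are polynomial in $c$. A neuron started at $\theta$ follows $\Gamma$ exactly when, for all $s<k$ and all $i$,

$$
\nu_{s,i}^\Gamma\cdot\theta>0\ \text{ if }\gamma_{s,i}=1,
\qquad
\nu_{s,i}^\Gamma\cdot\theta\le0\ \text{ if }\gamma_{s,i}=\alpha .
$$

Denoting this cone by $\mathcal C_\Gamma(c)$, we have

$$
\Phi_k(c;x)=\sum_\Gamma\mathbb E\Big[g_x\big(M_k^\Gamma(c)\theta\big)\,\mathbf 1\{\theta\in\mathcal C_\Gamma(c)\}\Big].
\tag{3}
$$

Since $\det A(v)=1-|v|^2$, all the matrices $M_s^\Gamma(c)$ are invertible unless

$$
R(c):=\prod_{s<K}\ \prod_{\gamma\in\{1,\alpha\}^n}\big(1-|v_{s,\gamma}(c)|^2\big)=0 .
$$

We call a drive with $R(c)=0$ *resonant*. At such a drive, one step may flatten a cone of neurons, and later steps may place them all on a kink.

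Mass on a kink is also the reason why the theorem of Golikov (2020) cannot be quoted for ReLU. Its statement allows initial weights uniform on $\{\pm1,\pm2\}$. Take these weights, $\alpha=0$, the cross-entropy, $\sigma=\eta=1$, and the single sample $x=y=1$. After one step, the neurons started at $(-2,1)$ have $w=1-2\hat c_{0,1}\to0$, while all others stay away from the kink. Their second update is decided by the sign of $f_d^{(0)}(1)$, which is asymptotically a fair coin. Hence $\mu_d^{(2)}$ has no deterministic limit.

### 3.2. Convergence at all but finitely many learning rates

**Theorem 1** (proved in SM A–C). *Fix the training set, $\sigma$ and $K$. Let $E_K$ be the set of $\eta>0$ for which $\bar c$ is resonant.*

1. *$E_K$ has finitely many points in every bounded interval. For the cross-entropy and the squared loss, $E_K$ is finite.*

2. *Let $\eta\notin E_K$ and*
$$
e_k=\sup_{|x|\le1}\big|f_d^{(k)}(x)-f_\infty^{(k)}(x)\big|+\frac1d\sum_{r=1}^d\big|\theta_r^{(k)}-\bar\theta_r^{(k)}\big|^2 .
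$$
*There is a constant $C$ such that, for all $d\ge1$ and $0<t\le1$,*
$$
\mathbb P\Big(\max_{k\le K}e_k>t\Big)\le Ce^{-dt^2/C}.
$$
*In particular, almost surely $f_d^{(k)}\to f_\infty^{(k)}$ locally uniformly, and $\mu_d^{(k)}\to\mu_\infty^{(k)}$ in the 2-Wasserstein metric.*

3. *Let $\eta\notin E_K$. The one-sided derivative*
$$
\Phi_k'(h;x)=\lim_{t\downarrow0}\frac{\Phi_k(\bar c+th;x)-\Phi_k(\bar c;x)}{t}
$$
*exists and is Lipschitz in $h$. Jointly over $k\le K$ and any finite set of inputs, $\sqrt d\,\big(f_d^{(k)}(x)-f_\infty^{(k)}(x)\big)$ converges in law to the variables $Z_k(x)$ defined recursively by*
$$
Z_k(x)=\sigma G_k(x)+\sigma\Phi_k'(H;x),\qquad
H_{s,i}=-\frac{\sigma\eta}{n}\ell''\big(y_i,f_\infty^{(s)}(x_i)\big)Z_s(x_i).
\tag{4}
$$
*Here $G$ is the centered Gaussian process with the same covariance as $(k,x)\mapsto\psi_k(\theta;\bar c,x)$.*

The order $d^{-1/2}$ is optimal, because $Z_0(x)$ is non-degenerate for $x\ne0$. Outside the countable set $\bigcup_KE_K$, the conclusions hold for every number of steps. If $|\ell'|\le1$, then (1) shows that no rate with $\sigma\eta\cdot\frac1n\sum_i|x_i|<1$ is exceptional.

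The proof is unchanged if $1/n$ is replaced by fixed weights that depend on the step and the sample. It therefore also covers fixed mini-batch sequences, and fixed schedules multiplied by $\eta$.

The main difficulty is part 1 at large learning rates. The limit drive depends on $\eta$ through Gaussian integrals over cones whose combinatorial type changes with $\eta$. It is only piecewise analytic, and a piecewise analytic function can vanish on an interval. We show that *each piece extends analytically to the whole real line*. Outside its own interval, the extension need not describe any network. It nevertheless vanishes at $\eta=0$, where $R=1$. This excludes an interval of resonances.

### 3.3. Gaussian and non-Gaussian fluctuations

The derivative in (4) is positively homogeneous, but it need not be linear. For typical data it is linear, and no learning rate has to be excluded in advance.

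**Theorem 2** (proved in SM D). *Let $d_0\ge2$, and fix labels with $\ell'(y_i,0)\neq0$ for all $i$. For every $\sigma,\eta>0$, the following holds for Lebesgue-almost every $(x_1,\dots,x_n)$: for all $K$, we have $\eta\notin E_K$, and $Z$ is a centered Gaussian process.*

The label condition is automatic for the cross-entropy. So if the inputs are sampled independently from a density, a classifier trained at any given learning rate almost surely satisfies a central limit theorem in the width.

Structured data can behave differently, even at small learning rates.

**Theorem 3** (proved in SM E). *Take $\alpha=0$, the cross-entropy, any $\sigma>0$, and the training set*

$$
x_1=(1,0),\quad y_1=1,\qquad x_2=(1,1),\quad y_2=-1 .
$$

*For all sufficiently small $\eta>0$, the variable $Z_2(x_1)$ is not Gaussian, and*

$$
\lim_{d\to\infty}\sqrt d\,\big(\mathbb Ef_d^{(2)}(x_1)-f_\infty^{(2)}(x_1)\big)=\mathbb EZ_2(x_1)<0 .
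$$

In this example, averaging over arbitrarily many independent initializations does not improve the order of the finite-width error.

## 4. Training with randomized learning rates

Section 3 uses the piecewise linearity of $\phi$ and the finiteness of the training set. Both can be dropped if the learning rate is perturbed at each step.

Fix any $\delta>0$. At step $k$, use the learning rate $\eta_kd$ on the loss $\mathbb E_{x,y}\ell(y,f(x))$. The $\eta_k$ are uniform on $[\eta,\eta+\delta]$, independent of each other and of the initialization, and shared by all neurons. Limit neurons follow the same updates with $f_d^{(k)}$ replaced by $f_\infty^{(k)}(x)=\sigma\int g_x\,d\mu_\infty^{(k)}$, where $\mu_\infty^{(k)}$ is their law given the rates. The limit model thus depends on the rates but not on the sampled initialization.

**Theorem 4** (proved in SM F). *Assume that:*

- *$\phi$ is Lipschitz, and $\phi'$ is any bounded Borel version of its derivative;*
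- *$\ell'(y,z)$ is bounded, measurable, and continuous in $z$, and $\mathbb E|x|<\infty$;*
- *the initial neurons are i.i.d. with a finite second moment, and $w_r^{(0)}$ has a density.*

*Then, for every $k$ and $x$, both $\mathcal W_2(\mu_d^{(k)},\mu_\infty^{(k)})$ and $f_d^{(k)}(x)-f_\infty^{(k)}(x)$ tend to zero in probability. If $\phi'$ is continuous, the same holds without the randomization and without the density assumption.*

## 5. Conclusions

For the standard losses and a fixed number of steps, a one hidden layer ReLU net approaches its discrete-time MF limit at the rate $d^{-1/2}$. This holds for every training set and all but finitely many learning rates. The fluctuations are Gaussian for almost every training set, while structured data can produce a non-Gaussian law and a bias as large as the fluctuations. Randomized learning rates give convergence for all Lipschitz activations.

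Our constants depend on the data, the hyperparameters and the number of steps. We make no claim at resonant learning rates, and Theorem 4 gives no rate.

# Supplementary material

## A. Resonant learning rates are isolated

A subset of $\mathbb R$ is *locally finite* if it has finitely many points in each bounded interval. We call $F:\mathbb R\to\mathbb R$ *continuable* if there is a locally finite set $S$ such that, on each component of $\mathbb R\setminus S$, the function $F$ agrees with a function that is real-analytic on all of $\mathbb R$.

Two properties follow from the definition.

- **Composition.** A real-analytic function on $\mathbb R^m$, applied to $m$ continuable functions, gives a continuable function.
- **Gluing.** If $F$ agrees with some continuable function on each component of the complement of a locally finite set, then $F$ is continuable.

**Proof of Theorem 1, part 1.** We use the following lemma, proved in SM A.1.

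**Lemma 1.** *Let $\nu_1,\dots,\nu_m:\mathbb R\to\mathbb R^D$ be real-analytic. Let $g(t,\theta)$ be a polynomial in $\theta\in\mathbb R^D$ whose coefficients are real-analytic on $\mathbb R$. Then*

$$
I(t)=\mathbb E\Big[g(t,\theta)\prod_{j=1}^m\mathbf 1\{\nu_j(t)\cdot\theta>0\}\Big]
$$

*is continuable.*

In (3), substitute

$$
\mathbf 1\{z\le0\}=1-\mathbf 1\{z>0\},\qquad
\phi(z)=\alpha z+(1-\alpha)z\,\mathbf 1\{z>0\}.
$$

If $c(t)$ is an analytic curve on $\mathbb R$, this writes $\Phi_k(c(t);x)$ as a finite sum of integrals covered by Lemma 1. By gluing,

$$
t\mapsto\Phi_k(c(t);x)\ \text{ is continuable whenever the coordinates of } c(t) \text{ are.}
\tag{5}
$$

Recursion (2) makes sense for all real $\sigma$ and $\eta$. Let one of these two parameters equal $t$ and keep the other fixed. Here we need $\eta=t$, and SM D will use $\sigma=t$.

By (5) and induction on $k$, all the functions $\Phi_k(\bar c(t);x_i)$ and $\bar c_{k,i}(t)$ are continuable. So there is a locally finite set $S$ such that, on each component $J$ of $\mathbb R\setminus S$, the drive $\bar c$ agrees with a curve

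$$
\tilde c_{k,i}(t)=-\frac{\sigma\eta}{n}\,\ell'\big(y_i,\sigma F_{k,i}(t)\big),
\tag{6}
$$

where the functions $F_{k,i}$ depend on $J$ and are analytic on $\mathbb R$.

The curve $\tilde c$ is analytic on $\mathbb R$, and the factor $\sigma\eta$ gives $\tilde c(0)=0$. Hence $R(\tilde c(t))$ is analytic and equals $1$ at $t=0$, so its zero set is locally finite. A bounded interval meets only finitely many components $J$. Therefore $E_K$ is locally finite.

For finiteness we use two published facts about the structure $\mathbb R_{\mathrm{an,exp}}$.

- If $g(c,\theta)$ is semialgebraic and integrable in $\theta$ for every $c$, then $c\mapsto\int g(c,\theta)\,d\theta$ is definable in this structure (Comte et al., 2000; Cluckers & Miller, 2011).
- Every definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries & Miller, 1994).

The function $\psi_k$ is semialgebraic in $(\theta,c)$ and positively 2-homogeneous in $\theta$. By polar coordinates, $\Phi_k(c;x)$ is a constant multiple of $\int_{|\theta|\le1}\psi_k\,d\theta$, so it is definable. For the cross-entropy and the squared loss, $\ell'(y_i,\cdot)$ is also definable. By (2), so are $\eta\mapsto\bar c$ and the set $E_K$. Being locally finite, $E_K$ contains no non-trivial interval, and hence it is finite. ∎

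### A.1. Gaussian integrals over moving cones

**Lemma 2.** *Let $D\ge2$, and let $u_1(t),\dots,u_m(t)$ be $C^1$ unit vectors in $\mathbb R^D$ with $u_i(t_0)\ne\pm u_j(t_0)$ for $i\neq j$. Let $g$ be continuous with polynomial growth. Then, at $t=t_0$,*

$$
\frac{d}{dt}\,\mathbb E\Big[g(\theta)\prod_j\mathbf 1\{u_j\cdot\theta>0\}\Big]
=\frac1{\sqrt{2\pi}}\sum_j\mathbb E\Big[g(\zeta_j)\,(\dot u_j\cdot\zeta_j)\prod_{i\ne j}\mathbf 1\{u_i\cdot\zeta_j>0\}\Big],
\tag{7}
$$

*where $\zeta_j$ is a standard Gaussian vector in $u_j(t_0)^\perp$.*

**Proof.** Move the constraints from $t_0$ to $t_0+\tau$ one at a time. In the $j$-th difference, write $\theta=\zeta_j+s\,u_j(t_0)$. The constraint $s>0$ becomes $s>-\tau b_\tau$, where

$$
b_\tau=\frac{u_j(t_0+\tau)\cdot\zeta_j}{\tau\,u_j(t_0+\tau)\cdot u_j(t_0)}\longrightarrow\dot u_j(t_0)\cdot\zeta_j,
\qquad |b_\tau|\le C|\zeta_j| .
$$

For fixed $\zeta_j$, the difference is an oriented integral over $s$ from $-\tau b_\tau$ to $0$. For $i\ne j$ we have $u_i(t_0)\cdot\zeta_j\ne0$ almost surely. So for small $\tau$, the other indicators equal $\mathbf 1\{u_i(t_0)\cdot\zeta_j>0\}$ throughout this interval. Divide by $\tau$ and apply dominated convergence. ∎

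**Proof of Lemma 1.** We use induction on $D$. By linearity, we may take $g$ to be a monomial that does not depend on $t$. If some $\nu_j$ vanishes identically, then $I=0$, so assume that none does. For $D=1$, the function $I$ is constant between consecutive zeros of the $\nu_j$. Now let $D\ge2$.

*Reduction to unit normals.* Near a zero $t_0$ of $\nu_j$, write $\nu_j(t)=(t-t_0)^p\,\omega(t)$ with $\omega$ analytic and $\omega(t_0)\neq0$. Define $\lambda_j=\pm|\nu_j|$, changing the sign exactly at the zeros with odd $p$. Near $t_0$ we then have $\lambda_j=\pm(t-t_0)^p|\omega|$ with a fixed sign. Hence $u_j=\nu_j/\lambda_j$ extends to an analytic unit vector on $\mathbb R$.

Between consecutive zeros of the $\lambda_j$, the constraints read $\pm u_j\cdot\theta>0$ with fixed signs. By gluing, it suffices to treat analytic unit normals $u_j$.

*Reduction to distinct walls.* If $u_i\equiv-u_j$, then $I=0$. If $u_i\equiv u_j$ for some $i\ne j$, delete one of the two constraints. After these deletions, the set of $t$ at which some $u_i(t)=\pm u_j(t)$ with $i\neq j$ is locally finite. Outside this set, $I'(t)$ is given by (7).

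*Reduction of the dimension.* Choose an isometry $O_j(0):\mathbb R^{D-1}\to u_j(0)^\perp$ and solve

$$
\dot O_j=(\dot u_ju_j^T-u_j\dot u_j^T)\,O_j .
$$

This equation is linear with analytic coefficients, so $O_j$ is analytic on $\mathbb R$. The coefficient matrix is skew-symmetric, and $u_j$ solves the same equation. Therefore $O_j(t)$ is an isometry onto $u_j(t)^\perp$ for every $t$.

Substitute $\zeta_j=O_j(t)\xi$ in (7), with $\xi$ standard Gaussian in $\mathbb R^{D-1}$. Each term becomes an integral of the form in Lemma 1, in dimension $D-1$, with analytic normals $O_j^Tu_i$. By induction, the right side of (7) is continuable.

Thus, on each component of the complement of a locally finite set, $I'$ agrees with a function analytic on $\mathbb R$. On that component, $I$ agrees with one of the antiderivatives of this function, which are also analytic on $\mathbb R$. ∎

## B. Concentration at a non-resonant drive

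Write $\mathbb P_dg=\frac1d\sum_rg(\theta_r^{(0)})$. Constants may change from line to line and never depend on $d$.

**Proof of Theorem 1, part 2.** The following lemma, proved in SM B.1, replaces continuity of the gradient step.

**Lemma 3.** *Let $\bar c$ be non-resonant. There are $\epsilon_0,C>0$ with the following property. Whenever $|c-\bar c|\le\epsilon_0$ and $0<\epsilon\le\epsilon_0$, there is a function $B_{c,\epsilon}$ with*

$$
0\le B_{c,\epsilon}(\theta)\le C|\theta|^2,\qquad
\mathbb EB_{c,\epsilon}+\mathbb EB_{c,\epsilon}^2\le C\epsilon,
$$

*such that, for all $|c'-c|\le\epsilon$, $k\le K$ and $|x|\le1$,*

$$
|\psi_k(\theta;c',x)-\psi_k(\theta;c,x)|+|\Theta_k(\theta;c')-\Theta_k(\theta;c)|^2\le B_{c,\epsilon}(\theta).
$$

First consider the sampling error of the independent limit neurons. We claim that, for $0<t\le1$,

$$
\mathbb P\Big(\sup_{|x|\le1}|(\mathbb P_d-\mathbb E)\psi_k(\cdot;\bar c,x)|>2t\Big)\le Ce^{-dt^2/C}.
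\tag{8}
$$

The function $x\mapsto\psi_k(\theta;\bar c,x)$ vanishes at $0$ and has Lipschitz constant $C|\theta|^2$, which is sub-exponential. Chain along $2^{-j}$-nets of the unit ball, starting from $\{0\}$. Level $j\ge1$ has at most $e^{Cj}$ links, each of length at most $3\cdot2^{-j}$. By Bernstein's inequality, the centered increment along a link exceeds $j2^{-j}t$ with probability at most $2e^{-jdt^2/C}$. A union bound proves (8) when $dt^2$ exceeds a large constant. Otherwise (8) holds after enlarging $C$.

We now show by induction on $k$ that $\mathbb P(\max_{s\le k}e_s>t)\le Ce^{-dt^2/C}$ for $0<t\le1$. The case $k=0$ is (8).

Suppose $\max_{s<k}e_s\le t$, with $t$ below a small constant. Since $\ell'$ is locally Lipschitz, the rows $s<k$ of $\hat c$ and $\bar c$ differ by at most $Ct$. Only these rows enter $\Theta_k$, so Lemma 3 gives

$$
e_k\le C\,\mathbb P_dB_{\bar c,Ct}+\sigma\sup_{|x|\le1}|(\mathbb P_d-\mathbb E)\psi_k(\cdot;\bar c,x)| .
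$$

The function $B_{\bar c,Ct}$ does not depend on the sample. It has mean $O(t)$ and is bounded by $C|\theta|^2$. Bernstein's inequality and (8) therefore bound the right side by $C't$, outside an event of probability $Ce^{-dt^2/C}$. Rescaling $t$ proves the induction step for small $t$. Monotonicity in $t$ extends it to $t\le1$ with a larger constant.

The Borel–Cantelli lemma now gives $e_k\to0$ almost surely. The empirical measure of the i.i.d. vectors $\bar\theta_r^{(k)}$ converges almost surely to $\mu_\infty^{(k)}$ in $\mathcal W_2$, and its squared distance from $\mu_d^{(k)}$ is at most $e_k$. ∎

### B.1. Few neurons change their activation patterns

**Proof of Lemma 3.** All the matrices $M_s^\Gamma(\bar c)$ are invertible, so all the normals $\nu_{s,i}^\Gamma(\bar c)$ are nonzero. Choose $\epsilon_0\le1$ so that their lengths are bounded below on the ball of radius $2\epsilon_0$ around $\bar c$. Let $L$ be a common Lipschitz constant of the normals on this ball, and put

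$$
N=\big\{\theta:\ |\nu_{s,i}^\Gamma(c)\cdot\theta|\le L\epsilon|\theta|\ \text{ for some }\Gamma,s,i\big\}.
$$

The set $N$ is a cone. It meets the unit sphere in finitely many bands of width $O(\epsilon)$, so $\mathbb P(\theta\in N)\le C\epsilon$.

Outside $N$, the signs of all the products $\nu_{s,i}^\Gamma\cdot\theta$ are the same under $c$ and $c'$. The neuron then follows the same patterns under both drives, and the two values of $\Theta_k$ differ by at most $C\epsilon|\theta|$. For every $\theta$, both values have norm at most $C|\theta|$.

We may therefore take $B_{c,\epsilon}=C|\theta|^2(\epsilon+\mathbf 1_N)$. The moment bounds follow because $|\theta|$ and $\theta/|\theta|$ are independent. ∎

## C. The limit law of the fluctuations

**Proof of Theorem 1, part 3.** By homogeneity, assume $|x|\le1$.

*Directional derivatives.* Lemma 3 shows that $\Phi_k(\cdot;x)$ is Lipschitz near $\bar c$. By (5), the function $t\mapsto\Phi_k(\bar c+th;x)$ agrees on some interval $(0,t_0)$ with a function analytic on $\mathbb R$. By continuity they also agree at $0$, so $\Phi_k'(h;x)$ exists. On bounded sets of $h$, the difference quotients have a common Lipschitz constant once $t$ is small. Hence they converge uniformly on bounded sets, and their limit is Lipschitz.

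*Freezing the drive.* Put $\mathbb G_d=\sqrt d(\mathbb P_d-\mathbb E)$. We claim that, for each fixed $T$,

$$
\sup_{|h|\le T}\Big|\mathbb G_d\big[\psi_k(\cdot;\bar c+h/\sqrt d,x)-\psi_k(\cdot;\bar c,x)\big]\Big|\to0
\quad\text{in probability.}
\tag{9}
$$

Cover the ball $|h|\le T$ by finitely many balls of radius $\epsilon$ with centers $h_j$. At each center, the variable in (9) is centered and has variance $O(d^{-1/2})$ by Lemma 3. Within the $j$-th ball, it differs from its value at the center by at most

$$
\sqrt d\,(\mathbb P_d+\mathbb E)B_j=2\sqrt d\,\mathbb EB_j+\mathbb G_dB_j,
\qquad B_j=B_{\bar c+h_j/\sqrt d,\ \epsilon/\sqrt d}.
$$

The first term is at most $C\epsilon$, and the second has variance $O(d^{-1/2})$. Letting $d\to\infty$ and then $\epsilon\to0$ proves (9).

*Conclusion.* By part 2, the array $\hat h=\sqrt d(\hat c-\bar c)$ is bounded in probability. The two steps above give

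$$
\sqrt d\,\big(f_d^{(k)}(x)-f_\infty^{(k)}(x)\big)
=\sigma\,\mathbb G_d\psi_k(\cdot;\bar c,x)+\sigma\Phi_k'(\hat h;x)+o_{\mathbb P}(1).
$$

Taylor's formula gives

$$
\hat h_{s,i}=-\frac{\sigma\eta}{n}\ell''\big(y_i,f_\infty^{(s)}(x_i)\big)\,\sqrt d\,\big(f_d^{(s)}(x_i)-f_\infty^{(s)}(x_i)\big)+o_{\mathbb P}(1).
$$

Only the rows $s<k$ of $\hat h$ enter $\Phi_k'$. By induction on $k$, the rescaled errors equal, up to $o_{\mathbb P}(1)$, the Lipschitz map defined by (4) applied to finitely many of the variables $\mathbb G_d\psi_k(\cdot;\bar c,x)$. These variables converge jointly to $G$ by the classical central limit theorem. The continuous mapping theorem completes the proof. ∎

## D. Fluctuations are Gaussian for almost every training set

Fix a pattern sequence $\Gamma$. Call two normals $\nu^\Gamma_{s,i}$ and $\nu^\Gamma_{s',i}$, with $s<s'$, *duplicates* if $\gamma_s=\dots=\gamma_{s'-1}=0$. This requires $\alpha=0$, and duplicates are equal for every drive.

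Call a drive *simple* if it is non-resonant and, for each $\Gamma$, any two of the normals are either duplicates or non-parallel.

**Proof of Theorem 2.**

*Step 1: if $\bar c$ is simple, then $\Phi_k'(\cdot;x)$ is linear.* Assume $x\ne0$, and consider one term of (3) along $\bar c+th$. The normals are nonzero, so all inequalities may be taken to be strict. A pair of duplicates either repeats a constraint or makes the cone empty. After repetitions are removed, Lemma 2 applies to the unit normals.

The derivative of the term is the sum of two contributions:

- The motion of the cone contributes (7), with $g(\theta)=g_x(M_k^\Gamma(\bar c)\theta)$. This is linear in $h$, because each $\dot u_j$ is.
- The change of the integrand contributes the integral of its derivative over $\mathcal C_\Gamma(\bar c)$, by dominated convergence. Since $M_k^\Gamma(\bar c)^T(0,x)\ne0$, the integrand is differentiable in $c$ at $\bar c$ for almost every $\theta$. So this contribution is also linear in $h$.

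By (4), $Z$ is then a linear image of $G$, and hence a centered Gaussian process.

*Step 2: a condition on the inputs.* Suppose that the inputs are pairwise non-parallel and that

$$
\sum_{j=1}^nN_j\,\ell'(y_j,0)\;x_j\cdot x_i\ne0
\quad\text{for all } i \text{ and all nonzero } N\in(\mathbb N_0+\alpha\mathbb N_0)^n .
\tag{10}
$$

Because $d_0\ge2$ and $\ell'(y_j,0)\neq0$, these requirements exclude only the zero sets of countably many nonzero polynomials. They therefore hold for almost every training set.

*Step 3: for such inputs and fixed $\eta$, the drive is simple for all but countably many $\sigma$.* Use (6) with $\sigma=t$. Whatever the functions $F_{k,i}$ are,

$$
\tilde c_{k,i}(t)=-\frac{t\eta}{n}\ell'(y_i,0)+O(t^2)\qquad(t\to0).
$$

We already know that $R(\tilde c(t))\not\equiv0$. It remains to show that the exterior product of two non-duplicate normals, which is analytic along $\tilde c$, does not vanish identically. By (1),

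$$
\nu_{s,i}^\Gamma(c)=\Big(\sum_{j<s}v_{j,\gamma_j}(c)\cdot x_i,\ x_i\Big)+O(|c|^2).
$$

Normals belonging to different inputs are non-parallel already at $t=0$. For the same input and $s<s'$, we have

$$
\nu^\Gamma_{s,i}=(0,x_i)+O(t),\qquad
\nu^\Gamma_{s',i}-\nu^\Gamma_{s,i}=(\lambda t,0)+O(t^2).
$$

Here $\lambda$ is $-\eta/n$ times the sum in (10), with $N=\gamma_s+\dots+\gamma_{s'-1}\ne0$. Thus $\lambda\ne0$, and the two normals are non-parallel for small $t\ne0$. Each of the finitely many exterior products therefore has a locally finite zero set, for each of the countably many curves $\tilde c$.

*Step 4: from $\sigma$ to the inputs.* Write $X=(x_1,\dots,x_n)$. For $\rho>0$, homogeneity of $\phi$ shows that the pairs $(\sigma,\rho X)$ and $(\rho\sigma,X)$ give the same matrices $M_s^\Gamma$ and proportional normals.

Now fix $\sigma$ and $\eta$. The set of $X$ whose limit drive is not simple is Borel. By Steps 2 and 3, it meets almost every ray from the origin in a countable set. By polar coordinates it has measure zero. A union over $K$ finishes the proof. ∎

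## E. A training set with non-Gaussian fluctuations

**Proof of Theorem 3.** Put $\kappa=\sigma\eta/4$ and write $\theta=(a,p,q)$. For small $\eta$, the limit drive is non-resonant. Its first two rows are

$$
(\bar c_{0,1},\bar c_{0,2})=(\kappa,-\kappa),\qquad
(\bar c_{1,1},\bar c_{1,2})=(b_1,-b_2).
$$

As $\eta\to0$ we have $f_\infty^{(1)}(x_i)\to0$, so $b_1/\kappa\to1$ and $b_2/\kappa\to1$.

The cones that appear in $\Phi_1$ do not depend on the drive. As in Step 1 of SM D, $\Phi_1'$ is linear. Hence the first two rows of $H$ are linear in $G$.

*Locating the non-linearity.* The normals in $\Phi_2$ are $(0,x_i)$ at step 0 and $(v\cdot x_i,x_i)$ at step 1. The vector $v$ depends on the inputs that are active initially:

| Active inputs | $v$ | $v\cdot x_1$ | $v\cdot x_2$ |
|---|---|---|---|
| none | $0$ | $0$ | $0$ |
| $x_1$ | $\kappa x_1$ | $\kappa$ | $\kappa$ |
| $x_2$ | $-\kappa x_2$ | $-\kappa$ | $-2\kappa$ |
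| both | $(0,-\kappa)$ | $0$ | $-\kappa$ |

The first row produces only duplicates. The only other parallel pair belongs to $x_1$ in the last row, that is, on the cone $\{p>0,\ p+q>0\}$.

Define $\Phi_2^\circ(c)$ like $\Phi_2(c;x_1)$, except that neurons starting in this cone always use $\gamma_{1,1}=1$. This removes the coinciding constraint. The argument of Step 1 of SM D then shows that $\Phi_2^\circ$ has a linear derivative at $\bar c$.

*Computing the difference.* Consider the drive $\bar c+th$ and put $u=h_{0,1}+h_{0,2}$. On the cone above, $w^{(1)}\cdot x_1=p+tua$. The integrands of $\Phi_2$ and $\Phi_2^\circ$ thus differ only on the wedge

$$
\{0<p\le-tua,\ \ p+q>0\}.
$$

We compute their difference in the limit $p,t\to0$. Set

$$
a_1=a-\kappa q,\qquad q_1=q-\kappa a,\qquad \chi=\mathbf 1\{q_1>0\},\qquad a_2=a_1-b_2\chi q_1 .
$$

After one step the neuron is $(a_1,0,q_1)$. After two steps its output weight is $a_2$, whichever value $\gamma_{1,1}$ takes. Its preactivation on $x_1$ is $-b_2\chi a_1$ if $\gamma_{1,1}=0$, and $(b_1-b_2\chi)a_1$ if $\gamma_{1,1}=1$. So whenever $q_1\ne0$, the difference of the integrands tends to

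$$
J(a,q)=a_2\big[\phi(-b_2\chi a_1)-\phi((b_1-b_2\chi)a_1)\big].
$$

Integrating over $p$ and applying dominated convergence, we obtain

$$
\Phi_2'(h;x_1)=(\Phi_2^\circ)'(h)+\frac1{\sqrt{2\pi}}\,\mathbb E\big[\max(-ua,0)\,\mathbf 1\{q>0\}\,J\big].
$$

Since $\max(-ua,0)=(|u||a|-ua)/2$, this is a linear function of $h$ plus $\beta|u|$, where

$$
\beta=\frac1{2\sqrt{2\pi}}\,\mathbb E\big[|a|\,\mathbf 1\{q>0\}\,J\big].
$$

As $\eta\to0$, we have $J/\kappa\to-a^2\mathbf 1\{a<0\}$ on $\{q>0\}$, and $|J|/\kappa\le C(a^2+q^2)$. Hence $\beta/\kappa\to-1/(4\pi)$, so $\beta<0$ for all small $\eta$.

*The limit law.* By (4),

$$
Z_2(x_1)=Y+\sigma\beta|U|,\qquad
U=H_{0,1}+H_{0,2}=-\frac\kappa2\big(Z_0(x_1)+Z_0(x_2)\big),
$$

where $(Y,U)$ is a centered Gaussian vector. The variance of $U$ is a positive multiple of $\mathbb E(\phi(p)+\phi(p+q))^2$, so it is positive. Therefore $\mathbb EZ_2(x_1)<0$.

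Write $Y=\lambda U+Y'$ with $Y'$ independent of $U$. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian or constant. If $Z_2(x_1)$ were Gaussian, the non-constant variable $\lambda U+\sigma\beta|U|$ would therefore be Gaussian. It is not: if $|\lambda|\le\sigma|\beta|$ it is never positive, and otherwise its density jumps at zero.

*The bias.* Since $|\ell'|\le1$, we have $|f_d^{(2)}(x_1)|\le C\,\mathbb P_d|\theta|^2$, whose fourth moment is bounded in $d$. Together with part 2 of Theorem 1, this shows that $\sqrt d\,(f_d^{(2)}(x_1)-f_\infty^{(2)}(x_1))$ is bounded in $L^2$. Its mean therefore converges to $\mathbb EZ_2(x_1)$. ∎

## F. The mean-field limit with randomized learning rates

**Proof of Theorem 4.** Start each limit neuron $\bar\theta_r$ at $\theta_r^{(0)}$. The finite network is updated by

$$
\theta_r^{(k+1)}=\theta_r^{(k)}-\sigma\eta_k\,\mathbb E_{x,y}\Big[\ell'\big(y,f_d^{(k)}(x)\big)\Big(\phi(w_r^{(k)}\cdot x),\ a_r^{(k)}\phi'(w_r^{(k)}\cdot x)\,x\Big)\Big].
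\tag{11}
$$

Since $\ell'$ and $\phi'$ are bounded and $\mathbb E|x|<\infty$,

$$
|\theta_r^{(k)}|+|\bar\theta_r^{(k)}|\le C_k\big(1+|\theta_r^{(0)}|\big).
\tag{12}
$$

We use the following lemma, proved in SM F.1. Here $|S|$ denotes the Lebesgue measure of a Borel set $S\subset\mathbb R$.

**Lemma 4.** *Fix $k$ and $x\ne0$, and let $u_k$ be either $w_1^{(k)}\cdot x$ or $\bar w_1^{(k)}\cdot x$. Then $\mathbb P(u_k\in S)\to0$ as $|S|\to0$, uniformly in $S$ and $d$.*

We prove by induction that $\mathbb E|\theta_1^{(k)}-\bar\theta_1^{(k)}|^2\to0$. This is trivial for $k=0$, so assume it at step $k$.

Given the rates, the limit neurons are i.i.d. Exchangeability, the Cauchy–Schwarz inequality and the law of large numbers then give $f_d^{(k)}(x)-f_\infty^{(k)}(x)\to0$ in probability for each $x$.

By Lusin's theorem, $\phi'$ agrees with a bounded continuous function outside a set of arbitrarily small measure. By Lemma 4, both preactivations avoid that set with probability arbitrarily close to one, uniformly in $d$. Hence, for each $x\ne0$,

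$$
\phi'(w_1^{(k)}\cdot x)-\phi'(\bar w_1^{(k)}\cdot x)\to0\quad\text{in probability.}
$$

If $\phi'$ is continuous, this holds without Lemma 4, which is the only place where the randomization and the density are used.

So for every $(x,y)$, the integrand in (11) converges in probability to the corresponding integrand for the limit neuron. Both are bounded by $C(1+|x|)(1+|\theta_1^{(0)}|)$. Dominated convergence and Fubini's theorem give $\theta_1^{(k+1)}-\bar\theta_1^{(k+1)}\to0$ in $L^1$, and (12) upgrades this to $L^2$. This completes the induction.

By exchangeability, $\frac1d\sum_r|\theta_r^{(k)}-\bar\theta_r^{(k)}|^2\to0$ in probability. Convergence in $\mathcal W_2$ follows as at the end of SM B, conditionally on the rates. ∎

### F.1. Random steps do not concentrate preactivations

**Proof of Lemma 4.** In both systems, $u_{k+1}=u_k+\eta_k\xi_k$, where the pair $(u_k,\xi_k)$ is independent of $\eta_k$.

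Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, and put $\mathcal Tg=g+\mathcal Mg$. For every Borel $g\ge0$ and all $u,\xi\in\mathbb R$,

$$
\frac1\delta\int_\eta^{\eta+\delta}g(u+t\xi)\,dt\le\frac{2(\eta+\delta)}{\delta}\,\mathcal Tg(u).
$$

Indeed, for $\xi\ne0$ we enlarge the range of integration to $|t|\le\eta+\delta$, and for $\xi=0$ the left side equals $g(u)$. Iterating this inequality gives

$$
\mathbb P(u_k\in S)\le C^k\,\mathbb E\big[(\mathcal T^k\mathbf 1_S)(u_0)\big].
$$

The function $\mathcal T^k\mathbf 1_S$ is at most $2^k$. Since $\mathcal M$ is bounded on $L^2(\mathbb R)$, it has $L^2$ norm at most $C_k|S|^{1/2}$.

The variable $u_0$ has a density $\rho$ that does not depend on $d$. Splitting at any level $L>0$ and applying the Cauchy–Schwarz inequality, we get

$$
\mathbb P(u_k\in S)\le C_k\Big(\int_{\{\rho>L\}}\rho+\sqrt{L\,|S|}\Big).
$$

The first term is small for large $L$. For fixed $L$, the second tends to zero with $|S|$. ∎
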